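\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V_{n,d}}
\newcommand{\Rid}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title{\bf Uncomputable extreme events are typical\\ for polynomial dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sehnalov\'a and Korda conjectured that extreme values of polynomial differential equations over an infinite time horizon are not upper semicomputable, and they asked for certificates of blow-up. We show that both tasks are impossible for typical systems, even if null sets of initial conditions are ignored. For a Kostlan random vector field of degree $d$ on $\R^n$, $n\ge4$, the following holds with probability at least $1-C\exp(-c\,d^{(n-2)/2})$. Every nonzero linear observable has a set of initial conditions of positive Lebesgue measure on which its extreme value is finite, yet no algorithm reading the initial condition to arbitrary precision can certify any finite bound. The corresponding solutions blow up, and this cannot be certified either. For a given linear observable, the same holds on an open set of vector fields in every degree $d\ge2$, including a neighbourhood of an explicit quadratic system in $\R^4$. The cause is a riddled basin of an attractor at infinity. Riddled basins normally rest on an imposed symmetry or boundary. Ours survive small changes of all coefficients, because the equator of the Poincar\'e compactification is invariant for every polynomial vector field.
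\end{abstract}

\section{Introduction}
How large can a given quantity become along a solution of a differential equation? We study this question for
\begin{equation}\label{eq:ode}
\dot x(t)=f(x(t)),\qquad x(0)=x_0\in\R^n,
\end{equation}
with $f$ polynomial. If $[0,T(x_0))$ is the maximal interval of existence, the extreme value of an observable $p$ is
\[
p^*(x_0)=\sup_{0\le t<T(x_0)}p(x(t)).
\]
Numerical integration bounds $p^*$ from below, whereas safety verification needs bounds from above.

On finite horizons and compact state spaces, the moment--SOS hierarchy gives convergent upper bounds \cite{FG,MHS}. Sehnalov\'a and Korda \cite{SK} removed both restrictions from the formulation, using the Poincar\'e compactification and discounted occupation measures. They left convergence open and conjectured that the extreme value is not upper semicomputable. They also proposed to look for a certificate of blow-up. Validated numerics provides one for solutions attracted by a stable equilibrium at infinity \cite{TM}.

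Two obstructions are well known. First, polynomial systems can simulate Turing machines, which makes blow-up \cite{GBC} and stability \cite{Korda,SLL} undecidable. These results concern specially built vector fields. The noncomputable basins of Gra\c ca and Zhong \cite{GZ} survive perturbations that are uniformly small on the whole space, but changing a nonconstant coefficient of a polynomial is not such a perturbation. Second, $p^*$ can jump across the stable manifold of a saddle. This affects only a null set of initial conditions. In the other direction, safety that tolerates small disturbances can be certified on bounded domains \cite{Fr,Ra}. One may therefore hope for a method that succeeds for almost every $f$ and almost every $x_0$.

The main contribution of this paper is that no such method exists when $n\ge4$. Moreover, it is the obstruction that is typical: in high degree it is present with probability exponentially close to one. It affects a set of initial conditions of positive measure, and there it excludes every finite upper bound, however conservative.

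The proof has three parts. First, the equator of the compactification is an invariant hypersurface that no change of coefficients can destroy. We place on it a Lorenz attractor that attracts transversally on average but repels at its equilibrium. Second, we show that a set of positive measure converges to this attractor, although every neighbourhood of each of its points contains solutions that come back from near infinity. Third, at the scale $d^{-1/2}$ a random vector field has many opportunities to contain this configuration, and it misses all of them with exponentially small probability.

The mechanism of the second part is that of riddled basins, due to Alexander, Yorke, You and Kan \cite{AYYK}; see also \cite{ABS}. Sommerer and Ott \cite{SO} related such basins to uncomputability. In these works an invariant submanifold is imposed on the system. Kan's examples \cite{Kan} persist among maps that preserve a boundary, and Ures and V\'asquez \cite{UV} proved that their partially hyperbolic analogues on the three-torus do not persist. To our knowledge, riddling has not previously been established for an open set of unconstrained polynomial vector fields, or for random ones. Prescribing a flow at infinity together with a radial growth rate is also the device of \cite{Korda}. The third part follows the barrier and concentration method of Nazarov and Sodin \cite{NS}. Related arguments give the topology of random hypersurfaces \cite{GW} and chaos in random Beltrami fields \cite{EPR}.

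\subsection{Outline}
Section~\ref{sec:problem} states the problem and the results. Section~\ref{sec:comp} introduces coordinates at infinity. Section~\ref{sec:attr} gives a criterion for riddling, whose proof is in the appendix. Section~\ref{sec:random} treats random vector fields, and Section~\ref{sec:example} treats the explicit example.

\subsection{Notations}
The space of polynomial vector fields on $\R^n$ of degree at most $d$ is $\V$, with the topology of the coefficients. The Euclidean norm is $\|\cdot\|$, and $e_1,e_2,\dots$ are the coordinate vectors. A dot denotes the derivative in $t$, and a prime denotes the derivative in a rescaled time $\tau$. Stable and unstable manifolds are written $W^s$ and $W^u$. Unless another measure is named, measure means Lebesgue measure.

\section{Problem statement}\label{sec:problem}
We use Turing machines with real inputs, as in computable analysis \cite{We}. A \emph{name} of $x_0$ is a sequence of rational vectors $a_j$ with $\|a_j-x_0\|<2^{-j}$. An algorithm reads a name term by term. It may be designed for one particular pair $(f,p)$ and may use any fixed oracle, so it can know the system exactly.

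A \emph{bounding algorithm} prints rational numbers. It is \emph{sound} if, for almost every $x_0$ and every name of $x_0$, all printed numbers are at least $p^*(x_0)$. Upper semicomputability asks in addition that their infimum be $p^*(x_0)$. A \emph{blow-up test} is sound if, for almost every $x_0$, it halts on a name of $x_0$ only when $T(x_0)<\infty$.

\begin{definition}[Riddled point]\label{def}
The set $\Rid(f,p)$ consists of the points $x_0$ such that
\begin{enumerate}
\item[(a)] $p^*(x_0)\le0$ and $T(x_0)<\infty$;
\item[(b)] every neighbourhood of $x_0$ contains a nonempty open set on which $p^*=+\infty$;
\item[(c)] every neighbourhood of $x_0$ contains a nonempty open set of initial conditions whose solutions are bounded on $[0,\infty)$.
\end{enumerate}
\end{definition}

This is a Borel set, since $p^*$ and $T$ are lower semicontinuous and (b), (c) are closed conditions.

\begin{proposition}\label{prop:alg}
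On any name of a point of $\Rid(f,p)$, a sound bounding algorithm prints nothing and a sound blow-up test does not halt.
\end{proposition}

\begin{proof}
When an algorithm prints or halts, it has read finitely many terms. These terms also begin a name of every point in some neighbourhood of $x_0$, and the algorithm acts in the same way on those names. By (b) or (c), its answer is wrong on a nonempty open set.
\end{proof}

The \emph{Kostlan} random vector field of degree $d$ is
\begin{equation}\label{eq:kostlan}
f(x)=\sum_{|\alpha|\le d}a_\alpha\sqrt{\frac{d!}{\alpha!\,(d-|\alpha|)!}}\;x^\alpha,
\end{equation}
where the $a_\alpha$ are independent standard Gaussian vectors in $\R^n$. Its law is the standard Gaussian measure for the norm $\|f\|_{\rm K}^2=\sum\|a_\alpha\|^2$ on $\V$. This norm is invariant under $f\mapsto U^{-1}\circ f\circ U$ for orthogonal $U$.

\begin{theorem}[Typical systems]\label{thm:random}
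For every $n\ge4$ there are $c,C>0$ with the following property. For every $d\ge2$ there is an open subset of $\V$, of Kostlan probability at least
\[
1-C\exp\bigl(-c\,d^{(n-2)/2}\bigr),
\]
on which $\Rid(f,p)$ has positive measure for all nonzero linear functions $p$.
\end{theorem}

\begin{theorem}[Every degree]\label{thm:open}
Let $n\ge4$, $d\ge2$, and let $p$ be a nonzero linear function. There is a nonempty open subset of $\V$ on which $\Rid(f,p)$ has positive measure.
\end{theorem}

Proposition~\ref{prop:alg} and the Lebesgue density theorem give the following consequence.

\begin{corollary}
Let $(f,p)$ be as in either theorem, and let $\eta>0$. There is a ball in which a fraction at least $1-\eta$ of the initial conditions have these properties: $p^*(x_0)\le0$, but no sound algorithm prints a bound; the solution blows up, but no sound test detects it. In particular, $p^*$ is not upper semicomputable, even almost everywhere.
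\end{corollary}

\subsection{Illustrative examples}
\begin{example}
For $\dot x=x^2$ and $p(x)=x$, we have $p^*=0$ on $(-\infty,0]$ and $p^*=\infty$ on $(0,\infty)$. No bound can be certified at $x_0=0$, but every other initial condition is harmless.
\end{example}

\begin{example}\label{ex:quad}
Let $\eps>0$ be small, put $\ell=x_3-\eps x_4$, and consider
\begin{align*}
\dot x_1&=10x_4(x_2-x_1)+\eps x_1^2+(\ell+1)x_1,\\
\dot x_2&=x_4(28x_1-x_2)-x_1x_3+(\ell-1)x_2,\\
\dot x_3&=x_1x_2-\tfrac83x_3x_4+(\ell-1)x_3,\\
\dot x_4&=(\ell-1)x_4,
\end{align*}
with $p=x_1-Ax_4$ and $A$ large. Here $p^*$ jumps to $\infty$ at every point of a set of positive measure. The same is true of every nearby quadratic system. This is proved in Section~\ref{sec:example}.
\end{example}

\section{Compactification}\label{sec:comp}
We use projective charts of the Poincar\'e hemisphere. For $f\in\V$, let $\tilde f(z,w)=w^df(z/w)$. Fix a scale $\lambda>0$ and parameterize the half-space $x_n>0$ by
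\[
x=\frac{(\xi,\lambda)}{w},\qquad \xi\in\R^{n-1},\quad w>0.
\]
Write
\[
Z_f(\xi,w)=\tilde f(\xi/\lambda,1,w/\lambda)=(\bar Z,Z_n)\in\R^{n-1}\times\R,
\]
so that $f(x)=(\lambda/w)^dZ_f(\xi,w)$. With the time change $dt=\lambda^{-d}w^{d-1}d\tau$, equation \eqref{eq:ode} becomes
\begin{equation}\label{eq:chart}
\xi'=\bar Z-\lambda^{-1}Z_n\,\xi,\qquad w'=-\lambda^{-1}Z_n\,w.
\end{equation}
Other half-spaces are treated in the same way.

The system \eqref{eq:chart} is polynomial, depends linearly on $f$, and leaves the \emph{equator} $\{w=0\}$ invariant for every $f$. If $d\ge2$ and $w(\tau)\to0$ exponentially, then $\int_0^\infty w^{d-1}d\tau<\infty$ and $\|x\|\ge\lambda/w\to\infty$. The solution then blows up in finite time.

\section{Attractors at infinity}\label{sec:attr}
\subsection{The Lorenz attractor}
For $n\ge4$, define on $\R^{n-1}$
\[
g(\xi)=\bigl(10(\xi_2-\xi_1),\ 28\xi_1-\xi_2-\xi_1\xi_3,\ \xi_1\xi_2-\tfrac83\xi_3,\ -M\xi_4,\dots,-M\xi_{n-1}\bigr),
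\]
where $M$ is a large constant. The following facts are known.

\begin{proposition}\label{prop:lorenz}
There are a compact set $N\subset\R^{n-1}$, an integer $k\ge2$ and an open neighbourhood $\mathcal G$ of $g$ in $C^k(N)$ such that every smooth $G\in\mathcal G$ has a compact invariant set $\Lambda_G\subset\operatorname{int}N$ with these properties.
\begin{enumerate}
\item[(L1)] $\Lambda_G$ contains a hyperbolic equilibrium $\sigma_G$ with one unstable direction, the continuation of $\sigma_g=0$.
\item[(L2)] $\Lambda_G$ carries a nonatomic ergodic probability measure $\mu_G$ with one positive Lyapunov exponent, one zero exponent and all others negative. Its conditional measures on the two-dimensional weak unstable manifolds are absolutely continuous. Moreover, $\mu_G\to\mu_g$ weakly as $G\to g$.
\item[(L3)] Near each point of $\Lambda_G\setminus\{\sigma_G\}$, the weak stable manifolds form a topological foliation of codimension one, with $C^1$ leaves and continuous tangent hyperplanes. The leaves contained in $W^s(\sigma_G)$ are dense.
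\end{enumerate}
\end{proposition}

For $n=4$, Tucker \cite{Tu} proved that $g$ has a geometric Lorenz attractor, by verifying conditions that are open in the vector field. The measure is constructed in \cite{APPV}, its continuity is proved in \cite{BR,Ar}, and the foliation is treated in \cite{AM}. Collapsing the leaves turns the return map into an expanding interval map whose discontinuity corresponds to $W^s(\sigma_G)$. By expansion, the preimages of the discontinuity are dense, which is the last assertion of (L3). For $n>4$ and large $M$, the subspace $\R^3$ is normally contracting to high order near the attractor. Nearby fields then have an attracting invariant three-manifold with a strong stable fibration \cite{HPS}, and the statements carry over.

Integrating $(\xi_1^2)'$ and $\xi_3'$ against $\mu_g$ gives
\[
\tfrac83\int\xi_3\,d\mu_g=\int\xi_1\xi_2\,d\mu_g=\int\xi_1^2\,d\mu_g.
\]
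This number is positive, because $\delta_0$ is the only invariant probability measure carried by $\{\xi_1=0\}$. After shrinking $\mathcal G$, we can therefore fix $c_0>0$ such that
\begin{equation}\label{eq:mean}
\int\xi_3\,d\mu_G>2c_0\qquad\text{for all smooth }G\in\mathcal G.
\end{equation}

\subsection{A criterion for riddling}
Consider a smooth system, defined near $N\times\{0\}$, of the form
\begin{equation}\label{eq:sys}
\xi'=G(\xi,w),\qquad w'=-w\,q(\xi,w),\qquad G(\cdot,0)\in\mathcal G.
\end{equation}
Let $\sigma$ and $\mu$ be the equilibrium and the measure of $G(\cdot,0)$. Assume that
\begin{equation}\label{eq:signs}
q(\sigma,0)<0<\int q(\xi,0)\,d\mu(\xi).
\end{equation}
Then $(\sigma,0)$ is hyperbolic, with a two-dimensional local unstable manifold transverse to the equator. We write $W_+$ for the part of this manifold in $\{w>0\}$.

\begin{theorem}[Riddling criterion]\label{thm:crit}
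Under \eqref{eq:signs} there is a set $B\subset\{w>0\}$ of positive measure such that, for every $b\in B$,
\begin{enumerate}
\item[(i)] the trajectory of $b$ stays in $N\times(0,1)$, and $w\to0$ exponentially along it;
\item[(ii)] for every neighbourhood $O\subset\{w>0\}$ of $b$, the closure of the union of the forward trajectories from $O$ contains $W_+$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. The field $G$ may depend on $w$, and no relation is required between the size of $q$ and the rates of the Lorenz flow. We need both freedoms below.

\begin{corollary}\label{cor:crit}
Let $d\ge2$. Suppose that \eqref{eq:chart}, possibly after a translation of $\xi$ and a smooth positive time change, satisfies \eqref{eq:sys} and \eqref{eq:signs}, and that $p\le0$ on $N\times(0,1)$. Suppose that one trajectory from $W_+$ enters an open set on which $p^*=\infty$, and that another enters an open set of initial conditions with bounded solutions. Then $\Rid(f,p)$ has positive measure.
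\end{corollary}

\begin{proof}
By (i), the points of $B$ satisfy Definition~\ref{def}(a). The points whose trajectories enter a given open set form an open set. If this set meets $W_+$, then by (ii) it meets every neighbourhood of every $b\in B$. This gives (b) and (c).
\end{proof}

\section{Extreme values of random systems}\label{sec:random}
In this section $\lambda=\sqrt d$, the scale at which $Z_f$ has a nondegenerate limit in law. By \eqref{eq:chart}, the variable $w$ is then slow. We therefore need a configuration that works uniformly as the speed of $w$ tends to zero.

\subsection{A local model}
\begin{proposition}\label{prop:model}
There are a closed ball $K\subset\R^n$, a smooth map $Z^0:K\to\R^n$ and $\delta>0$ such that the following holds for all large $d$. If $f\in\V$ and
\[
\|Z_f-Z^0\|_{C^k(K)}<\delta,
\]
then $\Rid(f,p)$ has positive measure for every $p(x)=a\cdot x$ with $\|a-e_1\|\le1/(4\sqrt d)$.
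\end{proposition}

\begin{proof}
\emph{Construction.} Let $(u,s)\in\R\times\R^{n-2}$ be linear coordinates that diagonalize $Dg(0)$, with $u$ unstable. The unstable eigenvector has a nonzero first component, and we orient $u$ so that this component is positive. For small $\rho$, the box $D=\{|u|\le\rho,\ \|s\|\le\rho\}$ lies in $N\cap\{\xi_3<c_0/2\}$, the field $g$ satisfies
\begin{equation}\label{eq:block}
uu'>0\ \text{ on } D\cap\{|u|=\rho\},\qquad s\cdot s'<0\ \text{ on } D\cap\{\|s\|=\rho\},
\end{equation}
and the two unstable separatrices of $0$ leave $D$ through opposite faces $u=\pm\rho$.

For large $R$, the field $H(u,s)=(u(R^2-u^2),-s)$ also satisfies \eqref{eq:block}, and its sinks $(\pm R,0)$ lie outside $N$. Let $D_\pm$ be small closed balls around these sinks, on whose boundaries $H$ points strictly inward. Since $R$ is large, we can translate the whole configuration in $\xi_1$ so that
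\begin{equation}\label{eq:sides}
\xi_1<-1\ \text{ on }N,\qquad \xi_1>1\ \text{ on }D_+.
\end{equation}
Choose a smooth function $\chi(\xi)$ equal to $1$ near $N$ and to $0$ near $D_\pm$, and put
\[
G^0(\xi,w)=H(\xi)+\chi(\xi)(1-w)\bigl(g(\xi)-H(\xi)\bigr).
\]
Choose a smooth function $q^0(\xi,w)$ equal to $\xi_3-c_0$ for $\xi\in N$, to $1$ for $\xi\in D_+$, and to $w-1$ for $\xi\in D_-$. Let $Z^0=(G^0,q^0)$. Take $K$ so large that its interior contains $Q\times[-2,2]$, where $Q$ is the union of $N$, $D_\pm$ and the forward $H$-trajectories from $D$.

For small $\delta$ and large $d$, the system \eqref{eq:chart} reads
\begin{equation}\label{eq:slow}
\xi'=G(\xi,w),\qquad w'=-d^{-1/2}\,w\,q(\xi,w),
\end{equation}
with $(G,q)$ within $2\delta$ of $(G^0,q^0)$ in $C^k(K)$. Hence $G(\cdot,0)\in\mathcal G$, and \eqref{eq:signs} holds by \eqref{eq:mean}.

\emph{Two trajectories from $W_+$.} On $D\times[0,1]$, the field $G^0$ is a convex combination of $g$ and $H$. Thus $G$ satisfies \eqref{eq:block} there, and $q<0$. Every trajectory with $w>0$ leaves this box, and it does so through
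\[
E=\{|u|=\rho\}\cup\{w=1\}.
\]
At each point of $E$ the trajectory leaves immediately. The exit point therefore depends continuously on the initial point, among the points that exit.

Take a small arc in $\overline{W_+}$ that joins the two separatrices in the equator and otherwise lies in $W_+$. Its endpoints exit at $(u,w)=(-\rho,0)$ and $(\rho,0)$. The $(u,w)$ coordinates of its exit points trace a path along three sides of the rectangle $[-\rho,\rho]\times[0,1]$, from one lower corner to the other. This path passes through both upper corners. Hence trajectories from $W_+$ reach both of the sets
\[
\{u=\pm\rho,\ \|s\|\le\rho,\ w=1\}.
\]
Since $G^0(\cdot,1)=H$, the limit system $\xi'=G^0$, $w'=0$ carries these compact sets into $\operatorname{int}D_\pm\times\{1\}$ in a fixed time. For small $\delta$ and large $d$, the system \eqref{eq:slow} carries them into $\operatorname{int}D_\pm\times(\frac12,\frac32)$.

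\emph{The two outcomes.} The set $D_-\times[\frac12,\frac32]$ is forward invariant, since $q<0$ on its bottom and $q>0$ on its top. It is bounded in the original coordinates. The set $D_+\times(0,2)$ is also forward invariant, and $w\to0$ in it. Finally, for large $d$ we have on $K\cap\{w>0\}$
\[
|w\,p(x)-\xi_1|=|(a-e_1)\cdot(\xi,\sqrt d)|\le\tfrac12.
\]
By \eqref{eq:sides}, $p<0$ on $N\times(0,1)$, and $p\to+\infty$ along every trajectory in $D_+\times(0,2)$. Corollary~\ref{cor:crit} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}
It suffices to consider large $d$, since small $d$ can be absorbed into $C$. All constants below depend only on $n$.

\paragraph{One direction.} By \eqref{eq:kostlan}, with $v=(\xi,w)$ and after relabelling the coefficients,
\[
Z_f(v)=\sum_{|\alpha|\le d}a_\alpha\,c_{\alpha,d}\frac{v^\alpha}{\sqrt{\alpha!}},
\qquad c_{\alpha,d}^2=\frac{d!}{(d-|\alpha|)!\,d^{|\alpha|}}.
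\]
Here $c_{\alpha,d}\le1$, and $c_{\alpha,d}\to1$ as $d\to\infty$. Choose a polynomial map within $\delta/4$ of $Z^0$ in $C^k(K)$. The series $\sum\|v^\alpha\|_{C^k(K)}/\sqrt{\alpha!}$ converges. We can thus fix $m$, at least the degree of that polynomial, such that the sum over $|\alpha|>m$ has norm below $\delta/8$ with probability at least $1/2$, for every $d$. The sum over $|\alpha|\le m$ is independent of it, and lies within $\delta/8$ of the chosen polynomial with probability bounded below. Hence, for some $\beta>0$ and all large $d$,
\begin{equation}\label{eq:one}
\mathbb P\bigl(\|Z_f-Z^0\|_{C^k(K)}<\delta/2\bigr)\ge\beta.
\end{equation}

\paragraph{Many directions.} Let $L$ be such that $K$ lies in the open ball of radius $L$ about $0$. Fix a unit vector $a$. Choose unit vectors $b_1,\dots,b_J$ orthogonal to $a$ whose lines make mutual angles greater than $2L/\sqrt d$, with $J\ge c_1d^{(n-2)/2}$. Choose orthogonal maps $U_j$ with $U_je_1=a$ and $U_je_n=b_j$, and put $Z^j_f=Z_{U_j^{-1}\circ f\circ U_j}$. We claim that
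\begin{equation}\label{eq:bessel}
\sum_{j=1}^J\|Z^j_h\|_{C^k(K)}^2\le C_1\|h\|_{\rm K}^2\qquad\text{for all }h\in\V.
\end{equation}
Indeed, with $\omega$ the unitarily invariant probability measure on $\mathbb{CP}^n$,
\[
\|h\|_{\rm K}^2=\binom{n+d}{n}\int_{\mathbb{CP}^n}\frac{\|\tilde h(y)\|^2}{\|y\|^{2d}}\,d\omega(y).
\]
The balls of angular radius $\arctan(L/\sqrt d)$ about the points $[b_j:0]$ are disjoint. In the affine coordinate $v/\sqrt d$, the contribution of the $j$th ball is
\[
\binom{n+d}{n}\frac{n!}{\pi^nd^n}\int_{v\in\mathbb C^n,\ \|v\|<L}\|Z^j_h(v)\|^2\Bigl(1+\frac{\|v\|^2}{d}\Bigr)^{-d-n-1}dv.
\]
The prefactor and the weight are bounded below uniformly in $d$. Since $Z^j_h$ is holomorphic, Cauchy's estimates bound this expression below by a constant multiple of $\|Z^j_h\|^2_{C^k(K)}$. This proves \eqref{eq:bessel}.

\paragraph{Concentration.} Let $\mathcal A$ be the set of $f$ for which $\|Z^j_f-Z^0\|_{C^k(K)}<\delta/2$ for at least $\beta J/2$ indices $j$. By \eqref{eq:one} and orthogonal invariance, the expected number of such indices is at least $\beta J$. Hence $\mathbb P(\mathcal A)\ge\beta/2$.

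Let $\mathcal F_a$ be the closed set of $f$ for which $\|Z^j_f-Z^0\|_{C^k(K)}\ge\delta$ for every $j$. By \eqref{eq:bessel},
\[
\operatorname{dist}(\mathcal A,\mathcal F_a)^2\ge\frac{\beta J\delta^2}{8C_1}.
\]
A standard Gaussian vector $f$, in any dimension, satisfies $\mathbb E\exp(\operatorname{dist}(f,\mathcal A)^2/4)\le1/\mathbb P(\mathcal A)$ \cite{Ma}. Therefore
\[
\mathbb P(\mathcal F_a)\le\frac2\beta\exp\bigl(-c_2d^{(n-2)/2}\bigr).
\]

Now let $a$ range over a $1/(4\sqrt d)$-net of the unit sphere with $O(d^{(n-1)/2})$ points. The complement of the union of the sets $\mathcal F_a$ is open and has the probability claimed. Let $f$ lie in this complement, and let $p$ be linear of norm one. Choose $a$ in the net nearest to the gradient of $p$. For some $j$, Proposition~\ref{prop:model} applies to $U_j^{-1}\circ f\circ U_j$ and $p\circ U_j$. Thus $\Rid(f,p)$ has positive measure. Multiplying $p$ by a positive constant does not change this set. \qed

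\begin{remark}[Polynomial observables]
Let $p$ be a nonconstant polynomial whose leading form is negative somewhere, such as $-\|x\|^2$ or any polynomial of odd degree. Choose the directions $b_j$ in a small cone where this form is negative. The same argument finds the local model in one of these directions with probability tending to one. There $p\to-\infty$ along the trajectories from $B$. Moving $B$ forward gives sets of positive measure on which $p^*$ is arbitrarily negative, while by (ii) no sound algorithm prints a bound below $\sup_{W_+}p$ on them. So $p^*$ is again not upper semicomputable almost everywhere.
\end{remark}

\section{An example in every degree}\label{sec:example}
We now prove Theorem~\ref{thm:open}. In this section $\lambda=1$. Fix $A>\max_N|\xi_1|$. After a linear change of coordinates, we may assume $p=x_1-Ax_n$. Fix $0<\eps<c_0$ so small that $g_\eps=g+\eps\xi_1^2e_1$ belongs to $\mathcal G$. With $\bar x=(x_1,\dots,x_{n-1})$, define the quadratic field
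\[
f(x)=\bigl(x_n^2\,g_\eps(\bar x/x_n),\,0\bigr)+(x_3-\eps x_n-1)\,x+2x_1e_1.
\]
For $n=4$ this is Example~\ref{ex:quad}. The system \eqref{eq:chart} is
\[
\xi'=g_\eps(\xi)+2w\xi_1e_1,\qquad w'=-w(\xi_3-\eps-w).
\]
We have $\sigma=0$, and \eqref{eq:signs} follows from \eqref{eq:mean}. Also $p=(\xi_1-A)/w<0$ on $N\times(0,1)$.

\paragraph{The two outcomes.} The origin of $\R^n$ is a saddle with linearization $\operatorname{diag}(1,-1,\dots,-1)$. The $x_1$-axis is invariant and carries the equation $\dot x_1=x_1+\eps x_1^2$.

The negative branch of $W^u(0)$ tends to $-e_1/\eps$. The Jacobian there is block triangular, with eigenvalues $-1$ and $-1\pm i/\eps$. This point is a hyperbolic sink, and the solutions in its basin are bounded.

The positive branch tends to infinity. In the chart $x=(1,\zeta_2,\dots,\zeta_n)/w$, the linearization at $(\zeta,w)=0$ is
\[
\zeta_2'=28\zeta_n-\zeta_3-\eps\zeta_2,\qquad \zeta_3'=\zeta_2-\eps\zeta_3,\qquad \zeta_j'=-\eps\zeta_j\ \ (j\ge4),\qquad w'=-\eps w.
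\]
This is a hyperbolic sink on the equator. In the part of its basin with $w>0$, we have $p=(1-A\zeta_n)/w\to+\infty$.

\paragraph{Both outcomes are reached from $W_+$.} The positive $x_n$-axis is a trajectory that passes through $W_+$. On it $\dot x_n=-x_n-\eps x_n^2$, so it converges to the origin. The first two components of the variational equation along it are
\[
\dot v_1=\bigl(1-(10+\eps)x_n\bigr)v_1+10x_nv_2,\qquad
\dot v_2=28x_nv_1-\bigl(1+(1+\eps)x_n\bigr)v_2.
\]
The unstable eigenvector of $Dg(0)$ can be chosen with its first two components positive. Hence, at points of the axis close to the equator, $W_+$ has a tangent vector with $v_1,v_2>0$. The off-diagonal coefficients above are positive, so both components stay positive. Since $x_n\to0$, it follows that $v_1\to\infty$.

Vectors tangent to $W^s(0)$ tend to zero. Therefore $W_+$ crosses the hypersurface $W^s(0)$ transversally. Its points close to the axis, on the two sides of $W^s(0)$, follow the two branches of $W^u(0)$ and enter the two basins. All hypotheses of Corollary~\ref{cor:crit} hold.

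\paragraph{Perturbation.} Consider a smooth $C^k$-small perturbation of the compactified system that leaves the equator invariant. Conditions \eqref{eq:sys} and \eqref{eq:signs} persist, by \eqref{eq:mean}. Both sinks persist, and the second one stays on the equator. The local unstable manifold of $(\sigma,0)$ varies continuously, so $W_+$ still meets both basins. Every small change of $f$ in $\mathcal V_{n,2}$ is such a perturbation. This proves the theorem for $d=2$.

For $d>2$, let
\[
m(x)=\bigl(1+\tfrac\eps2(x_1+Ax_n)\bigr)^{d-2}.
\]
In each chart, the system of $mf\in\V$ is that of $f$ multiplied by the homogenization of $m$. This factor is positive near $N\times\{0\}$, near the half-line $\{te_n:t\ge0\}$ and near the half-line $\{te_1:t\ge-1/\eps\}$, including their ends at infinity. The two trajectories found above can be taken within these neighbourhoods. If $h\in\V$ is close to $mf$, then dividing its system by the same factor gives there a small perturbation of the system of $f$, with invariant equator. Corollary~\ref{cor:crit} applies to $h$. \qed

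\begin{remark}[Lower degree and dimension]
For $d=1$ no solution blows up. Suppose next that the chain recurrent set of the flow on the equator consists of finitely many equilibria and closed orbits, all hyperbolic for the compactified flow. A solution that blows up then converges to one of them. Those that are not sinks attract null sets, and the sinks attract open sets of solutions that blow up. Hence $\Rid(f,p)$ is null. This covers almost every $f$ when $n\le2$. For $n=3$ it covers Morse--Smale flows at infinity with nonzero transverse exponents. We do not know whether Theorem~\ref{thm:open} fails for $n=3$ in every degree.
\end{remark}

\section{Conclusion and perspectives}
For real inputs, the conjecture of \cite{SK} holds in a strong form. In dimension at least four, it holds for most polynomial systems of high degree, one system at a time, for all linear observables, and on a set of initial conditions of positive measure. On that set, no certificate that remains valid near the initial condition can give a finite bound or prove blow-up.

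Three limitations should be noted. The sets we construct have positive measure, but for a random field we give no lower bound on it. Algorithms that receive exact rational initial conditions are not covered, since those form a null set. Finally, our trajectories are unbounded. For the observable $\|x\|$, we show that an infinite extreme value cannot be recognized, but not that a finite one cannot be bounded.

The last point leads to what seems the main remaining question. For almost every polynomial vector field, is $p^*$ continuous at almost every initial condition with a bounded trajectory? A positive answer would show that the discontinuities of positive measure arise only from the unbounded state space.

\appendix
\section{Proof of Theorem~\ref{thm:crit}}
We regard $\Lambda=\Lambda_{G(\cdot,0)}$, $\sigma$ and $\mu$ as objects in the equator. After cutting off the field away from $N\times\{0\}$, let $\varphi_\tau$ be the flow of \eqref{eq:sys}.

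Along the equator, $D\varphi_\tau$ preserves the tangent space of the equator and acts on the quotient by $\exp(-\int_0^\tau q)$. The Lyapunov exponents of $\mu$ in $\R^n$ are thus those of (L2) together with $-\int q\,d\mu<0$. There is one positive exponent $\gamma$, one zero exponent and $n-2$ negative ones. Write $\R^n=E^u\oplus E^0\oplus E^s$ for the Oseledets splitting, and $E^{cs}=E^0\oplus E^s$. Fix $\kappa>0$ smaller than the modulus of every negative exponent, and fix $0<\theta<\min(\kappa/2,\gamma/4)$.

We use two facts from Pesin theory for the $C^2$ diffeomorphism $\varphi_1$ \cite{BP,PS}. Both allow zero exponents. They hold on a $\varphi_1$-invariant set $Y\subset\Lambda$ of full $\mu$-measure.
\begin{enumerate}
\item[(P1)] Each $y\in Y$ has a $C^1$ local stable disc tangent to $E^s(y)$, whose points $b$ satisfy $\|\varphi_\tau b-\varphi_\tau y\|=O(e^{-\kappa\tau})$. The set $Y$ is covered by countably many blocks on which these discs have uniform size and vary continuously. On a block, the holonomy along the discs between nearby $C^1$ transversals takes sets of positive area to sets of positive area.
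\item[(P2)] There are a measurable function $l\ge1$ with $e^{-\theta}\le l(\varphi_1y)/l(y)\le e^\theta$, and norms
\[
|v|_y=\max(|v^u|_y,|v^{cs}|_y),\qquad \|v\|\le|v|_y\le l(y)\|v\|.
\]
In these norms $D\varphi_1(y)$ expands $E^u$ by at least $e^{\gamma-\theta}$ and $E^{cs}$ by at most $e^\theta$.
\end{enumerate}
By the theorems of Birkhoff and Poincar\'e, we may also assume two things for each $y\in Y$. The time averages of $q$ along its trajectory converge to $\int q\,d\mu$. For some $l_0$, its $\varphi_1$-orbit visits $\{l\le l_0,\ \|\cdot-\sigma\|\ge1/l_0\}$ infinitely often.

\paragraph{A set of positive measure.} By (L2), some piece $S$ of a weak unstable manifold meets $Y$ in a set of positive area. Choose a compact subset $Y_0\subset S\cap Y$ of positive area within one block. By shrinking it around a density point, we may assume that it lies close to a point $y_0\in Y_0$.

The surface $S$ lies in the equator, and $E^s(y_0)$ is complementary to its tangent plane. The translates $S+v$, for small $v\in E^s(y_0)$, therefore foliate a neighbourhood of $y_0$. For $v$ in an open half-space of $E^s(y_0)$, they lie in $\{w>0\}$. By (P1), each translate meets the union of the stable discs of $Y_0$ in a set of positive area. By Fubini's theorem, this union meets $\{w>0\}$ in a set of positive measure.

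Its trajectories approach $\Lambda\subset\operatorname{int}N\times\{0\}$ exponentially. For some integer $i$, a subset of positive measure therefore stays, from time $i$ on, in $N\times(0,1)$ and in the region where the field was not cut off. Let $B$ be the image of this subset under $\varphi_i$. Then (i) holds.

To prove (ii), fix $b\in B$ and a neighbourhood $O\subset\{w>0\}$ of $b$. There is $y\in Y$ such that $b_j=\varphi_jb$ and $y_j=\varphi_jy$ satisfy $\|b_j-y_j\|=O(e^{-\kappa j})$.

\paragraph{Growing an arc.} Write $l_j=l(y_j)$ and $|\cdot|_j=|\cdot|_{y_j}$. Put $r_j=r/l_j$, where $r>0$ is small. Since $2\theta<\kappa$, there is $j_0$ such that $|b_j-y_j|_j\le r_j$ for $j\ge j_0$.

On the $|\cdot|_j$-ball of radius $2r_j$ about $y_j$, the map $\varphi_1-D\varphi_1(y_j)$ has Lipschitz constant $O(l_{j+1}r_j)=O(r)$ from $|\cdot|_j$ to $|\cdot|_{j+1}$. Call an arc \emph{horizontal at time $j$} if each of its chords $v$ satisfies $|v^{cs}|_j\le|v^u|_j$. For small $r$,
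\[
e^\theta+O(r)<e^{\gamma/2}<e^{\gamma-\theta}-O(r).
\]
So $\varphi_1$ takes horizontal arcs in this ball to horizontal arcs, and it lengthens their chords by a factor of at least $e^{\gamma/2}$.

Let $\Gamma_{j_0}\subset\varphi_{j_0}(O)$ be a short horizontal segment starting at $b_{j_0}$. Define $\Gamma_{j+1}$ as $\varphi_1(\Gamma_j)$, cut at the point where the $|\cdot|_{j+1}$-distance from $b_{j+1}$ reaches $r_{j+1}$, if it does. Then $\Gamma_j\subset\varphi_j(O)$. Since $r_{j+1}\le e^\theta r_j$ and $\theta<\gamma/2$, the endpoints of $\Gamma_j$ are at $|\cdot|_j$-distance exactly $r_j$ for all large $j$.

\paragraph{A limit arc in the equator.} Between times $j_0$ and $j$, a trajectory ending on $\Gamma_j$ stays within $O(r)$ of the trajectory of $y$. Integrating $(\log w)'=-q$ gives
\[
\max_{\Gamma_j}\log w\le-j\Bigl(\int q\,d\mu-O(r)-o(1)\Bigr).
\]
For small $r$, the right side tends to $-\infty$.

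Pass to a subsequence with $l_j\le l_0$ and $y_j\to y_*\in\Lambda\setminus\{\sigma\}$. Parameterized by their $E^u$ coordinate, the arcs $\Gamma_j$ are uniformly Lipschitz. Along a further subsequence they converge uniformly to an arc $\Gamma$ in the equator that starts at $y_*$. Its endpoints are at distance at least $r/l_0^2$. Every chord $v$ of $\Gamma_j$ satisfies
\[
\operatorname{dist}\bigl(v,E^{cs}(y_j)\bigr)\ge|v^u|_j/l_0\ge\|v\|/l_0.
\]
The space $E^{cs}(y_j)$ contains the tangent space of the weak stable leaf of (L3), and these tangent spaces vary continuously. The chords of $\Gamma$ thus make an angle bounded below with the leaf through $y_*$. Since that leaf is $C^1$, the arc $\Gamma$ leaves it at once.

By the density in (L3), there is a compact disc $\Delta$, in a leaf contained in $W^s(\sigma)$, such that $\Gamma$ passes from one side of $\Delta$ to the other within a foliation chart. Hence every neighbourhood of $\Delta$ contains a subarc of $\Gamma$ whose endpoints lie on opposite sides of $\Delta$.

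\paragraph{Passage near the equilibrium.} Choose smooth coordinates $(u,w,s)$ near $\sigma$, keeping $w$, in which
\[
W^s_{\rm loc}(\sigma)=\{u=w=0\},\qquad W^u_{\rm loc}(\sigma)=\{s=0\}.
\]
For suitable Euclidean norms and all small $\rho$, the quantity $|(u,w)|$ increases exponentially and $|s|$ decreases in the box $\{|(u,w)|\le\rho,\ |s|\le\rho\}$. A point of the box with $(u,w)\ne0$ exits transversally through $|(u,w)|=\rho$, and its exit point depends continuously on it. The sign of $w$ is preserved. In the equator, the sign of $u$ is preserved as well.

Let $0<\eta<\rho$. Choose $\tau$ such that $\varphi_\tau(\Delta)\subset\{u=w=0,\ |s|<\eta\}$. By the previous step, some subarc of $\varphi_\tau(\Gamma)$ lies in the interior of the box, satisfies $|s|<\eta$, and has $u<0$ at one endpoint and $u>0$ at the other. The $(u,w)$ coordinates of the exit points of these endpoints are the two ends of the half-circle
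\[
\Sigma_\rho=\{|(u,w)|=\rho,\ w>0\}.
\]
For large $j$ in the subsequence, the corresponding subarc of $\varphi_\tau(\Gamma_j)$ lies in the box and satisfies $w>0$ and $|s|<\eta$. The $(u,w)$ coordinates of its exit points form a path in $\Sigma_\rho$, whose endpoints converge to the two ends of $\Sigma_\rho$. Each point of $\Sigma_\rho$ lies on this path for large $j$, and the corresponding exit point has $|s|<\eta$.

These exit points lie on forward trajectories from $O$. Since $\eta$ is arbitrary, the closure of those trajectories contains $\Sigma_\rho\times\{0\}$ for every small $\rho$. This closure is forward invariant, so it contains $W_+$. This proves (ii). \qed

\end{document}
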